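# Homogeneous Distributed Observers for Block Hessenberg Quasilinear Systems without Smallness Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite/fixed-time distributed estimation is studied for jointly observable quasilinear plants. The nonlinearity is block Hessenberg, obeys a global Hölder-type bound and meets a cone condition on the superdiagonal. On any known, fixed, strongly connected digraph with at least two nodes, an observer with one copy of the plant state per node is constructed with explicit gains. Neither the homogeneity degree nor the Hölder constant has to be small. Piecewise homogeneous corrections admit any system matrix, any Hölder exponent and any prescribed settling time, and give input-to-state stability. For triangular nonlinearities, the same guarantees hold on unknown, arbitrarily switching, strongly connected digraphs.

*Key words:* Distributed observer, Hölder nonlinearity, homogeneity, fixed-time stability, switching digraph, input-to-state stability.

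## 1 Introduction

In a sensor network, it often happens that the sensors determine the state of a plant jointly although none does so alone. A distributed observer lets every node recover the state by exchanging estimates with its neighbors. Asymptotic designs exist for linear plants (Park and Martins (2017), Mitra and Sundaram (2018)) and for Lipschitz nonlinear plants (Battilotti and Mekhail (2019), Wu et al. (2022)).

Finite-time and fixed-time designs for linear plants are due to Silm et al. (2020) and Ge et al. (2023). De Heij et al. (2025) obtain prescribed-time convergence for a Lipschitz block-triangular class on a fixed digraph, using gains that diverge at the terminal time. Aldana-López (2026) treats exact distributed differentiators of any order on fixed undirected graphs. Centralized observers for Hölder triangular plants are given by Andrieu et al. (2008) and Bernard et al. (2017).

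The closest work is Li, Polyakov, Wang and Zheng (2024), who perturb a linear distributed observer into a homogeneous one. Their finite-time theorem needs a nilpotent system matrix, a degree $\mu$ sufficiently close to zero, a Hölder constant below a bound supplied by a matrix inequality, and a fixed graph. Their fixed-time version needs small degrees and a small constant, and admits system matrices within a small output injection of a nilpotent one.

This paper removes these smallness conditions by changing the observer. Let $m$ be the observability index. The plant is assumed jointly observable and block Hessenberg, with a Hölder-type bound and a cone condition (Assumptions 1–3).

- On a known fixed strongly connected graph with $N\ge2$ nodes, every degree $\mu\ge-1/m$ is attainable under the Hölder bound of that degree, with any constant. This range is maximal.
- With piecewise homogeneous corrections, any system matrix and any Hölder exponent allow convergence within any prescribed time. The largest superdiagonal Lipschitz constant that can always be tolerated is identified.
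- For triangular nonlinearities, the graph may be unknown and may switch arbitrarily among strongly connected digraphs. Only a bound on $N$ is used.

The plants in the finite-time and fixed-time theorems of Li et al. (2024) satisfy these assumptions (Proposition 1). Their nearly fixed-time statement for $\mu>0$ also admits small upper triangular terms, which are not treated here. Our gains are explicit but very conservative.

Cascades of second-order observer blocks are known from Floquet and Barbot (2007) and Andrieu et al. (2021), where they roughly double the observer dimension. The new step is to let two nodes host the blocks in alternation, so that no node needs an extra state. We also borrow the cone condition from Hammouri and Farza (2003), forwarding along trees from Mitra and Sundaram (2018), and monotone degrees from Polendo and Qian (2008). The switching design uses the differentiator structure of Levant (2003), and its analysis uses geometrically weighted sums of sorted states as in Hendrickx and Tsitsiklis (2013).

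Section 2 collects the tools and Section 3 states the problem. Section 4 reduces convergence to the boundedness of a rescaled error. Section 5 contains the main results, and Section 6 gives an example.

*Notation.* $|\cdot|$ is the Euclidean norm or the induced matrix norm; $\|x\|_P=\sqrt{x^\top Px}$; $a_+=\max\{a,0\}$; $\overline{1,n}$ stands for $1,\dots,n$; $\sigma_{\min}$ is the least singular value. A vector $x\in\mathbb R^n$ is split into blocks $x^1,\dots,x^m$, and $\iota_k$ embeds the $k$-th block into $\mathbb R^n$.

## 2 Preliminaries

### 2.1 Graph Theory

A digraph on the nodes $\overline{1,N}$ is given by the sets $\mathcal N_i$ of neighbors from which node $i$ receives data. Strong connectivity has two consequences used below. Every node is the root of a spanning tree in which each other node $i$ has a parent in $\mathcal N_i$. Also, every nonempty proper set of nodes contains a node with a neighbor outside the set. A *switching graph* is any measurable map $t\mapsto(\mathcal N_i(t))_i$. No dwell time is assumed.

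### 2.2 Generalized Homogeneity

**Definition 1.** Two sequences $r^0,r^\infty\in\mathbb R^{m+1}$ are *admissible weights* if:

- each satisfies $r_1=1$, $r_k>0$ for $k\le m$, and $r_{m+1}\ge0$;
- $r^0_{k+1}-r^0_k$ is nondecreasing in $k$, and $r^\infty_{k+1}-r^\infty_k$ is nonincreasing in $k$.

Their *degrees* are $\mu_0=r^0_{m+1}-r^0_m$ and $\mu_\infty=r^\infty_{m+1}-r^\infty_m$.

The *homogeneous weights of degree* $\mu\ge-1/m$ are $r_k^0=r_k^\infty=1+(k-1)\mu$. They define the dilation $\mathbf d(s)=\mathrm{diag}\{e^{r_ks}I\}_{k=1}^m$. A vector field $X$ is homogeneous of degree $\mu$ if $X(\mathbf d(s)x)=e^{\mu s}\mathbf d(s)X(x)$. Finite-time, nearly fixed-time, fixed-time and input-to-state stability (ISS) are meant globally and uniformly, as in Polyakov (2020).

For admissible weights, let $\varrho_k(s)=s^{r_k^0}$ on $[0,1]$, with $0^0=1$, and $\varrho_k(s)=s^{r_k^\infty}$ for $s\ge1$. Define the gauges
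$$\|e\|_k=\max_{l\le\min\{k,m\}}\varrho_l^{-1}(|e^l|),\qquad \|e\|=\|e\|_m .$$
By Definition 1, the ratios $\Lambda_k=\varrho_{k+1}/\varrho_k$ satisfy
$$\Lambda_1(s)\ge\dots\ge\Lambda_m(s),\qquad s>0. \tag{1}$$

Fix $c\ge2$ such that, in both sequences, $r_l\le c\,r_k$ for all $k\le m$ and $l\le m+1$. For these indices and a vector $w\neq0$ of any dimension, put
$$\phi_{k,l}(w)=\varrho_l\big(\varrho_k^{-1}(|w|)\big)\frac{w}{|w|}. \tag{2}$$
Let $\phi_{k,l}(0)=0$ if $r_l^0>0$, and let it be the closed unit ball otherwise. Thus all these maps are continuous unless $r^0_{m+1}=0$. Solutions are absolutely continuous, and in the exceptional case they solve a differential inclusion (Filippov (1988)). All estimates below hold for every solution.

A *profile* is a positive nondecreasing function $\psi$ on $(0,\infty)$ such that $\psi(1)=1$ and $\psi(\kappa\sigma)\le\kappa^c\psi(\sigma)$ for $\kappa\ge1$. In particular, $\sigma^c\le\psi(\sigma)\le1$ for $\sigma\le1$. We write $\psi[w]=\psi(|w|)w/|w|$, and $\psi[0]$ denotes any vector of norm at most $\psi(0+)$.

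**Lemma 1.** *For $k\le m$, $l\le m+1$ and $s>0$, there is a profile $\psi$ such that*
$$\phi_{k,l}(\varrho_k(s)w)=\varrho_l(s)\,\psi[w]. \tag{3}$$
*If $l\le m$, then also $\psi(\sigma)\le\sigma^{1/c}$ for $\sigma\le1$.*

**PROOF.** Take $\psi(\sigma)=\varrho_l(\varrho_k^{-1}(\varrho_k(s)\sigma))/\varrho_l(s)$. As a function of $\ln\sigma$, $\ln\psi$ is continuous and piecewise linear with slopes $r^0_l/r^0_k$ and $r^\infty_l/r^\infty_k$. These lie in $[0,c]$, and in $[1/c,c]$ if $l\le m$. ∎

Two elementary facts are used repeatedly. First, an absolutely continuous $W$ with $W(0)\le b$ and $\dot W\le0$ a.e. on $\{W>b\}$ never exceeds $b$. Second, two absolutely continuous functions have equal derivatives a.e. on the set where they coincide.

## 3 Problem Statement

The plant and its sensors are
$$\dot x=f(t,x)+Bu+q_x,\qquad f(t,x)=Ax+\gamma(t,x),\qquad y_i=C_ix+q_{y,i},\quad i=\overline{1,N}. \tag{4}$$
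Here $x\in\mathbb R^n$, $\gamma$ is known and continuous, and the locally integrable input $u$ is known at all nodes. The perturbation $q=(q_x,q_y)$ is unknown and essentially bounded. Let $C$ stack the matrices $C_i$.

**Assumption 1.** *$(A,C)$ is observable.*

Let $C_{(1)},\dots,C_{(p)}$ be the rows of $C$. Row $j$ produces the scalar measurement $y_{(j)}$ at node $o(j)$. Following Luenberger (1967), scan the rows of $C,CA,CA^2,\dots$ in order and keep those independent of their predecessors. The retained rows are $C_{(j)}A^{k-1}$ with $k\le n_j$, where $\sum_jn_j=n$ and $\max_jn_j=m$.

From now on we use the coordinates $x^k_j=C_{(j)}A^{k-1}x$ and the blocks $x^k=(x^k_j)_{j:\,n_j\ge k}$. Then $\ker C=\{x^1=0\}$ and
$$(Ax)^k=A_kx^{k+1}+\sum_{l\le k}A_{kl}x^l,\qquad (Ax)^k_j=x_j^{k+1}\ \text{ for }k<n_j . \tag{5}$$
Terms with block index $m+1$ are absent throughout. The second identity shows that each $A_k$ is injective.

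**Assumption 2.** *For some admissible weights and some $L$,*
$$|f^k(t,x+e)-f^k(t,x)|\le L\,\varrho_{k+1}(\|e\|_{k+1})\qquad\text{for all }t,x,e\text{ and }k\le m. \tag{6}$$

So $f^k$ depends only on $x^1,\dots,x^{k+1}$, which is the block Hessenberg structure, and it is Lipschitz in $x^{k+1}$. For homogeneous weights, the right-hand side of (6) is $L\max_{l\le k+1}|e^l|^{r_{k+1}/r_l}$.

**Assumption 3** (cone condition). *For each $k<m$ there is a matrix $S_k$ such that*
$$w^\top S_k\big(f^k(t,x+\iota_{k+1}w)-f^k(t,x)\big)\ge|w|^2\qquad\text{for all }t,x,w. \tag{7}$$

We enlarge $L$ so that $L\ge1$ and $L\ge|S_k|$. The nonlinearity is *triangular* if each $\gamma^k$ depends only on $t,x^1,\dots,x^k$. In that case (7) holds with $S_k$ equal to the pseudoinverse $A_k^+$.

We seek observers
$$\dot{\hat x}_i=f(t,\hat x_i)+Bu-v_i,\qquad \hat x_i\in\mathbb R^n, \tag{8}$$
where $v_i$ is a static function of $\hat x_i$, $y_i$ and the neighbors' estimates. Put $e_i=\hat x_i-x$ and $\|e\|=\max_i\|e_i\|$.

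Given a rate $\beta>0$, let $\Phi(t,s_0)$ solve $\dot s=-\beta s\Lambda_m(s)$ with $s(0)=s_0$, staying at zero once it arrives there. Note that $s\Lambda_m(s)$ equals $s^{1+\mu_0}$ for $s\le1$ and $s^{1+\mu_\infty}$ for $s\ge1$. For a constant $\delta>0$ fixed below, define the perturbation level
$$s_q=\inf\big\{s>0:\ |q_y|\le\delta s,\ \ |q_x^k|\le\delta\varrho_{k+1}(s)\ (k<m),\ \ |q_x^m|\le L\varrho_{m+1}(s)\ \text{ a.e.}\big\}, \tag{9}$$
with $\inf\emptyset=\infty$.

The *first aim* is to obtain, on a fixed graph, the estimate
$$\|e(t)\|\le\max\big\{\Phi(t,\delta^{-c}\|e(0)\|),\ s_q\big\},\qquad t\ge0. \tag{10}$$
The *second aim* is to obtain it on unknown switching graphs. The *final aim* is to deduce finite/fixed-time stability and ISS from (10), and to determine which restrictions are unavoidable.

## 4 Basic Idea of the Observer Design

We divide the error by a shrinking scale and prove that the quotient stays in a box. The scale appears only in the analysis.

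Both observers use the constants
$$D=2L+c\beta,\quad M=4^{c+1}L,\quad \eta=\frac{(8ML)^{-c}}{16M},\quad \varepsilon=\min\Big\{\Big(\frac{\eta}{2L}\Big)^c,(2c)^{-m-2}\Big\},\quad h=\frac{2D}{\varepsilon}. \tag{11}$$
Starting from $\chi_m=1$, define downward in $k$
$$a_k=\frac{\chi_k}{3\sqrt n},\qquad b_k=\frac{\varepsilon a_k}{nN},\qquad \chi_{k-1}=\Big(\frac{b_k}{h}\Big)^c, \tag{12}$$
and set $\delta=b_1/4$. The three sequences increase with $k$, and
$$h\,a_k\le b_{k+1}^2/h\le\varepsilon\,b_{k+1}^2,\qquad k<m. \tag{13}$$

A *scale* is a locally Lipschitz function $s(t)>s_q$ with $|\dot s|\le\beta s\Lambda_m(s)$ a.e. Below, $\varrho_k$ and $\Lambda_k$ are evaluated at $s(t)$ when no argument is shown. The rescaled errors $z_i^k=e_i^k/\varrho_k$ obey
$$\dot z_i^k=\Lambda_k\big(F_i^k+d_i^k-v_i^k/\varrho_{k+1}\big), \tag{14}$$
where
$$F_i^k=\frac{f^k(t,x+\iota_{k+1}e_i^{k+1})-f^k(t,x)}{\varrho_{k+1}},\qquad F_i^m=0,$$
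$$d_i^k=\frac{f^k(t,x+e_i)-f^k(t,x+\iota_{k+1}e_i^{k+1})-q_x^k}{\varrho_{k+1}}-\frac{z_i^k}{\Lambda_k}\frac{d}{dt}\ln\varrho_k .$$

Call $[0,t_1]$ a *box interval* if, for all $i$ and $k$, $|z_i^k(0)|\le\delta$ and $|z_i^k(t)|\le\chi_k$ on $[0,t_1]$.

**Lemma 2.** *Under Assumptions 1–3, a.e. on a box interval,*
$$|F_i^k|\le L|z_i^{k+1}|,\qquad (z_i^{k+1})^\top S_kF_i^k\ge|z_i^{k+1}|^2,\qquad |d_i^k|\le\varepsilon b_{k+1}\qquad(k<m), \tag{15}$$
$$|F_i^k+d_i^k|\le2D=\varepsilon h\qquad(k\le m). \tag{16}$$

**PROOF.** The bounds on $F_i^k$ are (6) and (7). By (1) and $r_k\le c$, the last term of $d_i^k$ has norm at most $c\beta\chi_k$.

Let $k<m$. By (6) and Lemma 1, the increment of $f^k$ in $d_i^k$ has norm at most
$$L\varrho_{k+1}(\|e_i\|_k)\le L\chi_k^{1/c}\varrho_{k+1}.$$
Also $|q_x^k|\le\delta\varrho_{k+1}\le\chi_k\varrho_{k+1}$. Hence $|d_i^k|\le D\chi_k^{1/c}=Db_{k+1}/h\le\varepsilon b_{k+1}$.

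For $k=m$, we have $\|e_i\|\le s$, so $|d_i^m|\le2L+c\beta=D$. Since $|F_i^k|\le L\le D$, (16) follows. ∎

**Lemma 3.** *Suppose that, for every perturbation, scale and solution, all entries satisfy $|z^k_{i,j}|\le2a_k$ on every box interval. Then (10) holds.*

**PROOF.** We may assume $s_q<\infty$. Take $s_*>s_q$ and the scale
$$s(t)=\max\{\Phi(t,\delta^{-c}\|e(0)\|),\,s_*\}.$$
Since $\|e(0)\|\le\delta^cs(0)$ and $r_k\ge1/c$ for $k\le m$, we have $|z_i^k(0)|\le\delta<\chi_k$.

On any box interval, $|z_i^k|\le2\sqrt n\,a_k=\frac23\chi_k$. By continuity, the boundary of the box is never reached. As $\chi_k\le1$, this gives $\|e(t)\|\le s(t)$ and excludes finite escape of the error. Now let $s_*\downarrow s_q$. ∎

## 5 Homogeneous Observer Design

### 5.1 Distributed Observer on a Fixed Graph

For $k=\overline{2,m}$, let $\ell_k=2$ if $k$ is even and $\ell_k=1$ if $k$ is odd. Node $\ell_k$ will hold an accurate estimate of block $k$. Node $\ell_{k+1}$ follows that estimate with a deliberately low gain, and its lag reveals its error in block $k+1$.

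For each coordinate $x_j^k$, choose a spanning tree rooted at $o(j)$ if $k=1$ and at $\ell_k$ if $k\ge2$. A node $i$ with parent $\pi$ in this tree forms the residual
$$\omega_{i,j}^k=\hat x_{i,j}^k-\hat x_{\pi,j}^k.$$
For $k=1$, the root forms $\omega^1_{o(j),j}=\hat x^1_{o(j),j}-y_{(j)}$.

For each $k<m$, node $i=\ell_{k+1}$ applies
$$v_i^k=Mb_{k+1}\,\phi_{k,k+1}(\omega_i^k/a_k),\qquad v_i^{k+1}=h\,S_k\,\phi_{k,k+2}(\omega_i^k/a_k). \tag{17}$$
These assignments do not conflict, because $\ell_{k+1}\ne\ell_k$. Every remaining entry, at every node, uses the relay rule
$$v_{i,j}^k=2D\,\phi_{k,k+1}(\omega_{i,j}^k/b_k). \tag{18}$$

The next lemma describes the pair (17) and is proved in Appendix A. In Lemmas 4–6, the hypotheses hold a.e. on an interval $[0,t_1]$, profiles may vary with time, and the constants are those of (11).

**Lemma 4.** *Let*
$$\dot\xi=\lambda_1(F-M\psi_1[w]+d_1),\qquad \dot\zeta=\lambda_2(-S\psi_2[w]+d_2),$$
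*where $\psi_1,\psi_2$ are profiles and $\psi_1(\sigma)\le\sigma^{1/c}$ for $\sigma\le1$. Assume*
$$|F|\le L|\zeta|,\quad \zeta^\top SF\ge|\zeta|^2,\quad |S|\le L,\quad 0<\lambda_2\le\varepsilon\lambda_1,\quad |w-\xi|,|d_1|,|d_2|\le\varepsilon .$$
*If $|\xi(0)|,|\zeta(0)|\le1/4$, then $|\xi|\le1/2$ and $|\zeta|\le1$ on $[0,t_1]$.*

**Theorem 1.** *Let Assumptions 1–3 hold, with any admissible weights and any $L$. Let the graph be fixed and strongly connected, with $N\ge2$. Then, for every $\beta>0$, the observer (8), (17), (18) with the gains (11), (12) satisfies (10).*

**PROOF.** We verify the hypothesis of Lemma 3 on a box interval.

Consider first an entry $z=z^k_{i,j}$ governed by (18). Its residual is $\varrho_k(z-z')$, where the *source error* $z'$ is either $z^k_{\pi,j}$ or $q_{y,(j)}/s$. Suppose $|z'|\le R$ a.e. When $|z|>R+b_k$, Lemma 1 shows that $v^k_{i,j}/\varrho_{k+1}$ has the sign of $z$ and modulus at least $2D$. By (14) and (16), $|z|$ does not increase there. Since $|z(0)|\le b_k$,
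$$|z'|\le R\ \text{ a.e.}\quad\Longrightarrow\quad|z|\le R+b_k. \tag{19}$$

We now show by induction on $k$ that the signal feeding each tree of block $k$ has rescaled error at most $b_k$. For $k=1$ this signal is a measurement, and $|q_y|/s\le\delta\le b_1$. For $k\ge2$ the claim is $|z^k_{\ell_k}|\le b_k$.

Assume the claim for some $k<m$, and let $i=\ell_{k+1}$. In each tree of block $k$, at most $N-1$ relays precede node $i$. By (19), the source errors of node $i$ are at most $Nb_k$. Put
$$\xi=\frac{z_i^k}{a_k},\quad \zeta=\frac{z_i^{k+1}}{b_{k+1}},\quad w=\frac{\omega_i^k}{a_k\varrho_k},\quad \lambda_1=\frac{b_{k+1}\Lambda_k}{a_k},\quad \lambda_2=\frac{h\Lambda_{k+1}}{b_{k+1}} .$$
Then $|w-\xi|\le\sqrt n\,Nb_k/a_k\le\varepsilon$. By (3), equations (14) and (17) take the form of Lemma 4, with $S=S_k$ and
$$F=F_i^k/b_{k+1},\qquad d_1=d_i^k/b_{k+1},\qquad d_2=(F_i^{k+1}+d_i^{k+1})/h .$$
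The bounds on $F,d_1,d_2$ are (15) and (16). The inequality $\lambda_2\le\varepsilon\lambda_1$ follows from (1) and (13). The initial bounds follow from $\delta=b_1/4$.

Lemma 4 gives $|z_i^k|\le a_k/2$ and $|z_i^{k+1}|\le b_{k+1}$, which completes the induction.

All other entries are relays. Applying (19) along the trees gives
$$|z^k_{i,j}|\le a_k/2+(N+1)b_k\le2a_k$$
for every node and every $k\le m$. Lemma 3 applies. ∎

### 5.2 Distributed Observer on Switching Graphs

Let $\gamma$ be triangular. Node $o(j)$ now estimates the whole chain $x_j^1,\dots,x_j^{n_j}$ from its own measurement:
$$v^k_{o(j),j}=h_{jk}\,\phi_{1,k+1}\Big(\frac{\hat x^1_{o(j),j}-y_{(j)}}{a_1}\Big),\qquad h_{jk}=\begin{cases}a_{k+1},&k<n_j,\\ h,&k=n_j.\end{cases} \tag{20}$$
The other nodes use only the aggregate disagreement $\theta_i=\sum_{l\in\mathcal N_i(t)}(\hat x_l-\hat x_i)$:
$$v^k_{i,j}=-\nu\,\phi_{k,k+1}(\theta^k_{i,j}/a_k)\quad(i\ne o(j)),\qquad \nu\ge D(2N)^{(2c+1)N}. \tag{21}$$

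The next two lemmas are proved in Appendices B and C.

**Lemma 5.** *Let $n'\le m$, $\xi_{n'+1}=0$, and*
$$\dot\xi_k=\lambda_k(\xi_{k+1}-U_k+d_k),\qquad U_k=\psi_k[U_{k-1}],\qquad k=\overline{1,n'},$$
*where the $\psi_k$ are profiles, $\lambda_k>0$, $|d_k|\le\varepsilon$ and $|U_0-\xi_1|\le\varepsilon$. For $k\ge2$, let $\kappa_k=\lambda_k/\lambda_{k-1}$ be absolutely continuous, with $\kappa_k\le\varepsilon$ and $|\dot\kappa_k|\le\varepsilon\lambda_k$. If all $|\xi_k(0)|\le1/4$, then all $|\xi_k|\le1$ on $[0,t_1]$.*

**Lemma 6.** *Let the switching graph be strongly connected a.e. Suppose that $|\xi_o|\le1$ for one node $o$, and that for $i\ne o$*
$$\dot\xi_i=\lambda(\nu\psi[\vartheta_i]+d_i),\qquad \vartheta_i=\sum_{l\in\mathcal N_i(t)}(\xi_l-\xi_i),$$
*where $\lambda>0$, $\psi$ is a profile, $|d_i|\le2D$ and $\nu$ is as in (21). If all $|\xi_i(0)|\le1$, then all $|\xi_i|\le2$ on $[0,t_1]$.*

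**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\gamma$ be triangular. For every $\beta>0$, the observer (8), (20), (21) with the gains (11), (12) satisfies (10) on every switching graph that is strongly connected at almost every time. In the gains, $N$ may be replaced by any upper bound.*

**PROOF.** Work on a box interval and fix $j$ with $n_j\ge1$. Put
$$\xi_k=\frac{z^k_{o(j),j}}{a_k},\qquad \lambda_k=\frac{h_{jk}\Lambda_k}{a_k},\qquad U_0=\frac{\hat x^1_{o(j),j}-y_{(j)}}{a_1s},\qquad U_k=\frac{v^k_{o(j),j}}{h_{jk}\varrho_{k+1}} .$$
Since $\phi_{1,k+1}=\phi_{k,k+1}\circ\phi_{1,k}$, Lemma 1 gives $U_k=\psi_k[U_{k-1}]$. Moreover, $|U_0-\xi_1|\le\delta/a_1\le\varepsilon$.

By triangularity and (5), $F^k_{i,j}=z^{k+1}_{i,j}$ for $k<n_j$. Thus (14) has the form of Lemma 5. The bound $|d_k|\le\varepsilon$ follows from (15) for $k<n_j$ and from (16) for $k=n_j$.

By (1) and (13), $\kappa_k\le ha_{k-1}/a_k^2\le\varepsilon$ and $\lambda_k\ge h\Lambda_m$. The ratio $\kappa_k$ is a constant multiple of $\varrho_{k+1}\varrho_{k-1}/\varrho_k^2$. Hence
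$$|\dot\kappa_k|\le2c\beta\Lambda_m\kappa_k\le\varepsilon\lambda_k .$$
Lemma 5 yields $|z^k_{o(j),j}|\le a_k$.

Now fix $k$ as well. By (3), (14) and (16), the variables $z^k_{i,j}/a_k$, $i=\overline{1,N}$, satisfy Lemma 6 with $o=o(j)$ and $\lambda=\Lambda_k/a_k$. So $|z^k_{i,j}|\le2a_k$, and Lemma 3 applies. Increasing $N$ in (12) and (21) preserves every inequality used. ∎

### 5.3 Globally Homogeneous Case

**Corollary 1.** *Let the hypotheses of Theorem 1 or 2 hold with the homogeneous weights of any degree $\mu\ge-1/m$, and let $q=0$. The error equation is exponentially stable for $\mu=0$ and nearly fixed-time stable for $\mu>0$. For $\mu<0$ it is finite-time stable, with settling time*
$$T(e(0))\le\frac{(\delta^{-c}\|e(0)\|)^{|\mu|}}{\beta|\mu|}.$$
*If $\gamma=0$ and all $A_{kl}=0$, then Assumptions 2 and 3 hold for every such $\mu$, and the error equation is homogeneous of degree $\mu$.*

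**PROOF.** Here $s_q=0$ and $\Phi$ solves $\dot s=-\beta s^{1+\mu}$, so the stability claims follow from (10). In the last case $f^k=A_kx^{k+1}$, which satisfies (6) and (7). Dilating all errors by $\mathbf d(s)$ multiplies both $A_ke_i^{k+1}$ and $v_i^k$ by $e^{(r_k+\mu)s}$. ∎

**Remark 1.** The range $\mu\ge-1/m$ is maximal for these dilations. Let $\mu<-1/m$ and $r_m>0$. The last block of a homogeneous field satisfies $X^m(\mathbf d(s)e)=e^{(1+m\mu)s}X^m(e)$. If $X$ is locally bounded, letting $s\to-\infty$ forces $X^m\equiv0$, so $e^m$ is constant. If $r_m\le0$, then $\mathbf d$ is not a dilation.

### 5.4 Locally Homogeneous Case

For weights with $\mu_0<0<\mu_\infty$, the function $\Phi$ vanishes after time
$$\frac1\beta\Big(\frac1{|\mu_0|}+\frac1{\mu_\infty}\Big), \tag{22}$$
whatever its initial value. The freedom in the weights lets us treat the ordinary Hölder bound
$$|\gamma^k(t,x+e)-\gamma^k(t,x)|\le L_\gamma\sum_{l\le k}\big(|e^l|^\alpha+|e^l|\big)+\tau_k|e^{k+1}|,\qquad k=\overline{1,m}. \tag{23}$$

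**Corollary 2.** *Let $(A,C)$ be any observable pair, and let $\alpha\in(0,1)$ and $T>0$ be arbitrary.*

1. *Suppose that (23) holds for all $t,x,e$, with any constants, and that Assumption 3 holds. On a fixed strongly connected graph with $N\ge2$, the observer of Theorem 1 can be tuned to be fixed-time stable for $q=0$, with settling time at most $T$. If all $\tau_k=0$, the same is true of the observer of Theorem 2 on switching graphs that are strongly connected a.e.*
2. *Under (23), Assumption 3 holds whenever $\tau_k<\sigma_{\min}(A_k)$ for all $k<m$.*
3. *If $\tau_k\ge\sigma_{\min}(A_k)$ for some $k<m$, there is a linear $\gamma$ satisfying (23), for some $L_\gamma$, for which no convergent observer exists, even a centralized one.*

**PROOF.** For part 1, take $r_k^0=\alpha^{k-1}$ and $r_k^\infty=k$. These weights are admissible, with $\mu_0=-\alpha^{m-1}(1-\alpha)$ and $\mu_\infty=1$. They satisfy $\varrho_l\le\varrho_{k+1}$ for $l\le k+1$ and $\varrho_l^\alpha\le\varrho_{k+1}$ for $l\le k$. Hence (5) and (23) imply (6). Choose $\beta$ so that (22) equals $T$, and apply (10).

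For part 2, we have $|A_k^+|=1/\sigma_{\min}(A_k)$. With $S_k=A_k^+$, the left-hand side of (7) is at least $(1-\tau_k/\sigma_{\min}(A_k))|w|^2$. Rescaling $S_k$ gives (7).

For part 3, choose a unit vector $w$ with $|A_kw|=\sigma_{\min}(A_k)$. Set $\bar x=\iota_{k+1}w$ and $\gamma(x)=-(w^\top x^{k+1})A\bar x$. By (5), this $\gamma$ satisfies (23). For $u=0$ and $q=0$, both $0$ and $\bar x$ are equilibria with zero output, so they cannot be distinguished. ∎

We now compare our assumptions with those of Li et al. (2024). Given a dilation $\mathbf d$ and $P\succ0$, their canonical norm $\|e\|_{\mathbf d}$ is defined by $\|\mathbf d(-\ln\|e\|_{\mathbf d})e\|_P=1$.

**Proposition 1.** *Let Assumption 1 hold and $-1/m<\mu<0$. Let $\mathbf d(s)=e^{sG_{\mathbf d}}$ satisfy $A\mathbf d(s)=e^{\mu s}\mathbf d(s)A$ and $C\mathbf d(s)=e^sC$. Let $P\succ0$ and $\rho>0$ satisfy*
$$z^\top PG_{\mathbf d}z\ge\tfrac13\|z\|_P^2\ \text{ on }\mathbb R^n,\qquad z^\top PAz\le-\rho\,z^\top PG_{\mathbf d}z\ \text{ on }\ker C. \tag{24}$$
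*Suppose that, for some $\tau<\rho/3$, all $t,x$ and all $0<\|e\|_P<1$,*
$$\big\|\mathbf d(-\ln\|e\|_{\mathbf d})\big(\gamma(t,x+e)-\gamma(t,x)\big)\big\|_P\le\tau\|e\|_{\mathbf d}^{\mu}. \tag{25}$$
*Then Assumption 3 holds, and (23) holds with $\alpha=1+m\mu$. If (25) holds for all $e\ne0$, then Assumption 2 holds with the homogeneous weights of degree $\mu$.*

The proof is in Appendix D.

**Remark 2.** These hypotheses hold in Theorem 5 (for $\mu<0$) and Theorem 6 (with $\mu=\mu_0$) of Li et al. (2024).

- The two dilation identities are the ones used in their proofs.
- The first inequality in (24) is part of taking $\mu$ near zero, where $G_{\mathbf d}$ is near $I$.
- The second inequality in (24) is their matrix inequality restricted to $\ker C$.
- Inequality (25) is their condition on $\gamma$ when only one node has a nonzero error.

Thus, for $N\ge2$, Corollaries 1 and 2 cover those plants.

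### 5.5 Robustness Analysis

**Proposition 2.** *Let the hypotheses of Theorem 1 or 2 hold.*

1. *If $r^\infty_{m+1}>0$, the error equation is ISS with respect to $q$. This covers Corollary 1 for $\mu>-1/m$ and part 1 of Corollary 2.*
2. *If $r^0_{m+1}=0$ and the only perturbation is $q_x^m$, with $|q_x^m|\le L$, then (10) holds with $s_q=0$.*
3. *If $\mu_0<0$, $q_x=0$ and $|q_y|\le\bar q$, then $|e_i^k|\le\varrho_k(\bar q/\delta)$ after a finite time. For homogeneous weights this bound is $(\bar q/\delta)^{r_k}$.*

**PROOF.** In part 1, every $\varrho_k$ is bounded below by an unbounded class $\mathcal K$ function. So $s_q$ is bounded by a class $\mathcal K$ function of $\|q\|_{L^\infty}$. Moreover, $\Phi$ is bounded by a class $\mathcal{KL}$ function, and the gauge is continuous, positive definite and proper. Hence (10) is an ISS estimate. In parts 2 and 3, definition (9) gives $s_q=0$ and $s_q\le\bar q/\delta$, respectively. ∎

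The next result shows that the noise exponent cannot be improved on the homogeneous class. It also shows that connectivity over time windows would not suffice in Theorem 2.

**Proposition 3.** *Let $-1/m<\mu<0$. Consider the plant with scalar blocks*
$$\dot x^k=x^{k+1}\ \ (k<m),\qquad \dot x^m=|x^1|^{1+m\mu},\qquad x(0)=0,$$
*where one node measures $x^1$. It is triangular and satisfies Assumption 2 with the homogeneous weights of degree $\mu$. For every deterministic causal estimator, the following hold.*

1. *For each $k\le m$, each $\bar q>0$ and every sufficiently large $t_1$, some solution and some noise $|q_y|\le\bar q$ give $|e^k(t_1)|\ge K_k\bar q^{\,r_k}/2$. Here $K_k>0$ depends only on $m$, $\mu$ and $k$.*
2. *A node that has no sensor and receives no message during $[t_0,t_1]$, $t_0<t_1$, cannot be exact at $t_1$ for all solutions, even with $q=0$.*

**PROOF.** Substitution shows that, for a suitable $K>0$ and any $t_0\ge0$, the plant has a solution with $x^1=K(t-t_0)_+^{-1/\mu}$. Along it, $x^k=K_k(x^1)^{r_k}$ with $K_k>0$. The plant also has the zero solution.

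For part 1, choose $t_0$ so that $x^1(t_1)=\bar q$, and use the noise $-x^1$ up to $t_1$. The measurements then agree with those of the noiseless zero solution. So the error at $t_1$ is at least $K_k\bar q^{\,r_k}/2$ for one of the two solutions.

For part 2, the two solutions coincide up to $t_0$. The isolated node therefore returns the same estimate at $t_1$ for both. ∎

## 6 Illustrative Example

Let $x^1,x^2\in\mathbb R^2$, let $J$ be the rotation by $\pi/2$, and consider
$$\dot x^1=x^2+10\cos(t)\,Jx^2+5|x^1|^{0.1}\binom10,\qquad \dot x^2=x^1+7|x|^{0.1}\binom01 .$$
On the cycle $1\to2\to3\to1$, node 1 measures $x_1^1$, node 2 measures $x^1_2$, and node 3 has no sensor. The linear part $(x^2,x^1)$ has eigenvalues $\pm1$, so it is not nilpotent. It is not observable from either sensor alone.

Condition (23) holds with $\alpha=0.1$ and $\tau_1=10$. Although $\tau_1>\sigma_{\min}(A_1)=1$, Assumption 3 holds with $S_1=I$ because $J$ is skew-symmetric. Corollary 2 and Proposition 2 give an ISS observer with any prescribed settling time.

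In this observer, node 2 applies (17) to the residual
$$\omega=(\hat x^1_{2,1}-\hat x^1_{1,1},\ \hat x^1_{2,2}-y_{(2)}).$$
For small $\omega$, its two corrections are multiples of $|\omega|^{-0.9}\omega$ and $|\omega|^{-0.99}\omega$. All other entries are relays. Without the term containing $J$, the plant is triangular and Theorem 2 also allows switching. No numerical simulation is reported.

## 7 Conclusion

For jointly observable block Hessenberg plants with a Hölder-type bound and a cone condition, finite/fixed-time estimation on a fixed strongly connected digraph with $N\ge2$ needs neither a small degree nor a small Hölder constant. The fixed-time design admits any system matrix. For triangular nonlinearities, the same guarantees survive arbitrary switching among strongly connected digraphs. Two questions are left open: how to obtain gains of practical size, and whether the full Hessenberg class can be handled on unknown switching graphs with $n$ states per node.

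## Appendix A

*Proof of Lemma 4.* By (11), $L\varepsilon\le\eta/2$ and $\varepsilon\le1/(64L^2)$. Work on the largest initial interval on which $|\zeta|\le1$.

If $|\xi|>1/2$, then $|w|\ge1/4$ and $\xi^\top w/|w|\ge|\xi|-2\varepsilon\ge|\xi|/2$. Hence
$$\xi^\top\dot\xi\le\lambda_1|\xi|\,(L+\varepsilon-4^{-c}M/2)\le0 .$$
Therefore $|\xi|\le1/2$, $|w|\le1$ and $|\dot\zeta|\le2L\lambda_2$.

Define
$$Y=\zeta^\top S\xi,\qquad W=|\zeta|^2+\frac{(\eta-Y)_+}{4L}.$$
Since $|Y|\le L/2$, the second term of $W$ is at most $1/4$. So $W(0)<3/4$, and $W>3/4$ implies $|\zeta|^2\ge1/2$. We show that $\dot W\le0$ a.e. on $\{W>3/4\}$.

*Case $Y\ge\eta$.* Here $\zeta^\top Sw\ge\eta/2$, so $|w|\ge\eta/(2L)$ and
$$\zeta^\top S\psi_2[w]\ge|w|^{c-1}\eta/2\ge\big(\eta/(2L)\big)^c\ge\varepsilon .$$
Thus $\frac{d}{dt}|\zeta|^2\le0$. The second term of $W$ has zero derivative a.e. on this set.

*Case $Y<\eta$.* Let $w_0=(8ML)^{-c}$. If $|w|\le w_0$, then
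$$M\zeta^\top S\psi_1[w]\le MLw_0^{1/c}=1/8 .$$
If $|w|>w_0$, then $\zeta^\top Sw\le2\eta$ and $\psi_1(|w|)/|w|\le1/w_0$, so the same quantity is at most $2M\eta/w_0=1/8$. Consequently,
$$\dot Y\ge\lambda_1\big(\tfrac12-\tfrac18-L\varepsilon\big)-L^2\lambda_2\ge\frac{\lambda_1}{4},\qquad \dot W\le4L\lambda_2-\frac{\lambda_1}{16L}\le0 .$$

It follows that $|\zeta|^2\le W\le3/4$, so the interval is all of $[0,t_1]$. ∎

## Appendix B

*Proof of Lemma 5.* Work on the largest initial interval on which all $|\xi_k|\le1-\varepsilon$. There $|U_k|\le1$ a.e. for all $k\ge0$. We claim that
$$|cU_{k-1}-U_k|\le c-1. \tag{B.1}$$
If $U_{k-1}=\sigma\in(0,1]$, then $\sigma^c\le U_k\le1$, so $-1\le c\sigma-U_k\le c\sigma-\sigma^c\le c-1$. Negative values are symmetric. If $U_{k-1}=0$, use $|U_k|\le1\le c-1$.

Set $w_1=\xi_1$, $w_k=\xi_k-c\kappa_k\xi_{k-1}$ for $2\le k\le n'$, and $w_{n'+1}=0$. Then $|w_k-\xi_k|\le c\varepsilon$. For $2\le k\le n'$,
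$$\dot w_k=\lambda_k\big(\xi_{k+1}-c\xi_k+cU_{k-1}-U_k+d_k-cd_{k-1}\big)-c\dot\kappa_k\xi_{k-1}.$$
For $k=1$, add and subtract $c(U_0-\xi_1)$ inside the bracket of $\dot\xi_1$. In both cases,
$$\dot w_k=\lambda_k\big(-cw_k+w_{k+1}+cU_{k-1}-U_k+d_k'\big),\qquad |d'_k|\le(1+3c+c^2)\varepsilon\le3c^2\varepsilon .$$

Let $\Delta_k=(2c)^{k-n'-1}$. By (11), $3c^2\varepsilon\le\Delta_{k+1}/2$ for $k\ge1$. We prove $|w_k|\le1-\Delta_k$ by downward induction. It holds for $k=n'+1$.

If it holds for $k+1$, then by (B.1) the terms following $-cw_k$ have total modulus at most
$$c-\Delta_{k+1}/2=c(1-\Delta_k).$$
So $|w_k|$ does not increase while it exceeds $1-\Delta_k$. Since $|w_k(0)|\le1/2\le1-\Delta_k$, the claim follows for $k$.

Finally, $|\xi_k|\le1-(2c)^{-m}+c\varepsilon<1-\varepsilon$, so the interval is all of $[0,t_1]$. ∎

## Appendix C

*Proof of Lemma 6.* By symmetry, it suffices to show $\xi_i\le2$. Let $p_i=(\xi_i-1)_+$, so that $p_o\equiv0$. Let $p_{(1)}\ge\dots\ge p_{(N)}=0$ be the sorted values, and put
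$$Q=(2N)^{2c+1},\qquad V=\sum_{k=1}^NQ^{1-k}p_{(k)} .$$
The function $V$ is absolutely continuous, $V(0)=0$ and $p_{(1)}\le V\le2p_{(1)}$. It suffices to prove $\dot V\le0$ a.e. on $\{V>1\}$.

At almost every time, any two of the functions $p_i,p_{(k)}$ that coincide have equal derivatives. Fix such a time with $V>1$, and relabel the nodes so that $p_i=p_{(i)}$. Then $\dot V=\sum_iQ^{1-i}\dot p_i$.

Let $g_k=p_k-p_{k+1}$. Among the positive gaps, choose $k$ maximizing $Q^{1-k}\psi(g_k)$, and call the maximum $E$. Since $p_1>1/2$, some gap exceeds $1/(2N)$. Hence
$$E\ge Q^{2-N}(2N)^{-c}. \tag{C.1}$$

*One node is pulled down.* For $l<k$ with $g_l>0$, maximality gives $\psi(g_k)\ge Q\psi(g_l)$. The profile property then gives $g_k\ge Q^{1/c}g_l\ge2N^2g_l$. Thus $p_1-p_k\le g_k/(2N)$.

The set $\overline{1,k}$ does not contain $o$, so some $i_*\le k$ has a neighbor outside it. For this node,
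$$\vartheta_{i_*}\le-g_k+N(p_1-p_k)\le-g_k/2,$$
and therefore
$$Q^{1-i_*}\dot p_{i_*}\le\lambda\big(-2^{-c}\nu E+2DQ^{1-i_*}\big). \tag{C.2}$$

*The other nodes contribute little.* Every node satisfies
$$Q^{1-i}\dot p_i\le\lambda\big(\nu N^{2c}E/Q+2DQ^{1-i}\big). \tag{C.3}$$
There are three cases.

- If $p_i=0$, then $\dot p_i=0$.
- If $p_i=p_1$, some maximal node has a non-maximal neighbor, so its $\vartheta$ is negative. All maximal nodes have the same derivative, hence $\dot p_i\le2D\lambda$.
- If $0<p_i<p_1$, let $g_l$ be the largest gap with $l<i$. Then $\vartheta_i\le N^2g_l$, so $Q^{1-i}\psi[\vartheta_i]\le Q^{-l}N^{2c}\psi(g_l)\le N^{2c}E/Q$.

Add (C.2) to (C.3) for all $i\ne i_*$, and use (C.1) and $\nu\ge DQ^N$. This gives
$$\dot V\le\lambda\big(4D-2^{-c-1}\nu E\big)\le\lambda D\big(4-2^{-c-1}(2N)^{3c+2}\big)\le0 .$$
Hence $p_i\le V\le1$. ∎

## Appendix D

*Proof of Proposition 1.* The hypotheses keep their form under a linear change of coordinates. The dilation identities give $C_{(j)}A^{k-1}\mathbf d(s)=e^{r_ks}C_{(j)}A^{k-1}$ with $r_k=1+(k-1)\mu$. So $\mathbf d$ is the diagonal dilation of Section 2.2. Comparing blocks in $A\mathbf d(s)=e^{\mu s}\mathbf d(s)A$ shows that all $A_{kl}$ vanish.

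Write $\Delta\gamma=\gamma(t,x+e)-\gamma(t,x)$ and $\sigma=\|e\|_{\mathbf d}$. Then (25) reads
$$\big\|\mathrm{diag}\{\sigma^{-r_{l+1}}I\}_{l=1}^m\,\Delta\gamma\big\|_P\le\tau. \tag{D.1}$$
The gauges $\|\cdot\|_{\mathbf d}$ and $\|\cdot\|$ are continuous, positive definite and homogeneous of degree one, hence equivalent. So, wherever (25) holds,
$$|\Delta\gamma^k|\le L'\max_l|e^l|^{r_{k+1}/r_l}$$
for some constant $L'$.

For $l>k+1$ the exponent exceeds one, so $\gamma^k$ does not depend on $x^l$. This proves the assertion about Assumption 2. For $l=k+1$ the exponent is one, and for $l\le k$ it lies in $[1+m\mu,1)$. This gives (23) for $\|e\|_P<1$. A longer increment splits into $\lfloor\|e\|_P\rfloor+1$ short ones, after discarding the blocks on which $\gamma^k$ does not depend. Each contributes a bounded amount, which gives (23) globally.

It remains to prove (7). Let $e=\iota_{k+1}w\ne0$. Split $e$ into $R$ equal steps, with $R$ large. Each step has canonical norm $\sigma_R$, where $\sigma_R^{r_{k+1}}=\|e\|_P/R$. Summing (D.1) over the steps and multiplying by $\sigma_R^{r_{k+1}}$ gives
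$$\big\|\mathrm{diag}\{\sigma_R^{\,r_{k+1}-r_{l+1}}I\}_{l=1}^m\,\Delta\gamma\big\|_P\le\tau\|e\|_P .$$
The blocks $l<k$ of $\Delta\gamma$ vanish, and the factors with $l>k$ tend to zero as $R\to\infty$. Hence $\|\iota_k\Delta\gamma^k\|_P\le\tau\|e\|_P$.

Since $Ce=0$ and $Ae=\iota_kA_kw$, (24) yields
$$e^\top P\iota_k\big(A_kw+\Delta\gamma^k\big)\le-(\rho/3-\tau)\|e\|_P^2 .$$
Thus (7) holds with $S_k$ a sufficiently large positive multiple of $-\iota_{k+1}^\top P\iota_k$. ∎

## References

Aldana-López, R. (2026). Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250.

Andrieu, V., Astolfi, D. and Bernard, P. (2021). Observer design via interconnections of second-order mixed sliding-mode/linear differentiators. *Int. J. Robust Nonlinear Control* 31.

Andrieu, V., Praly, L. and Astolfi, A. (2008). Homogeneous approximation, recursive observer design, and output feedback. *SIAM J. Control Optim.* 47, 1814–1850.

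Battilotti, S. and Mekhail, M. (2019). Distributed estimation for nonlinear systems. *Automatica* 107, 562–573.

Bernard, P., Praly, L. and Andrieu, V. (2017). Observers for a non-Lipschitz triangular form. *Automatica* 82, 301–313.

de Heij, V., Niazi, M. U. B., Johansson, K. H. and Ahmed, S. (2025). Distributed prescribed-time observer for nonlinear systems in block-triangular form. arXiv:2502.02669.

Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Floquet, T. and Barbot, J.-P. (2007). Super twisting algorithm-based step-by-step sliding mode observers for nonlinear systems with unknown inputs. *Int. J. Systems Science* 38.

Ge, P., Li, P., Chen, B. and Teng, F. (2023). Fixed-time convergent distributed observer design of linear systems: a kernel-based approach. *IEEE Trans. Automat. Control* 68, 4932–4939.

Hammouri, H. and Farza, M. (2003). Nonlinear observers for locally uniformly observable systems. *ESAIM: COCV* 9, 353–370.

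Hendrickx, J. M. and Tsitsiklis, J. N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control* 58.

Levant, A. (2003). Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control* 76, 924–941.

Li, M., Polyakov, A., Wang, S. and Zheng, G. (2024). Homogeneous distributed observers for quasilinear systems. arXiv:2407.05763.

Luenberger, D. G. (1967). Canonical forms for linear multivariable systems. *IEEE Trans. Automat. Control* 12, 290–293.

Mitra, A. and Sundaram, S. (2018). Distributed observers for LTI systems. *IEEE Trans. Automat. Control* 63.

Park, S. and Martins, N. C. (2017). Design of distributed LTI observers for state omniscience. *IEEE Trans. Automat. Control* 62, 561–576.

Polendo, J. and Qian, C. (2008). An expanded method to robustly stabilize uncertain nonlinear systems. *Commun. Inf. Syst.* 8.

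Polyakov, A. (2020). *Generalized Homogeneity in Systems and Control*. Springer.

Silm, H., Efimov, D., Michiels, W., Ushirobira, R. and Richard, J.-P. (2020). A simple finite-time distributed observer design for linear time-invariant systems. *Systems Control Lett.* 141.

Wu, Y., Isidori, A. and Lu, R. (2022). On the design of distributed observers for nonlinear systems. *IEEE Trans. Automat. Control* 67, 3229–3242.
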